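# The Price of Online Multipliers in Time-varying Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods for online convex optimization (OCO) with time-varying constraints produce a multiplier in every round, yet they are judged only by their decisions. We require the multipliers to certify the regret, as a dual solution of the hindsight problem, and we require each one to be fixed irrevocably within $L$ rounds. We first show that the model-based augmented Lagrangian method of Liu, Xiao and Zhang does this with $L=1$. We then develop an augmented Lagrangian method with deferred multipliers and prove a matching lower bound. Over $T$ rounds in dimension $d\ge3$, with $L\le T/\log T$, the least cumulative constraint violation compatible with a duality gap of $O(\sqrt T)$ is
$$\Theta\Big(\sqrt{\min\{1,d/L\}\,T\log T}\Big).$$
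We also determine the dependence on the permitted gap, the Slater margin and the feedback delay. In fixed dimension, committing the multipliers immediately raises the optimal violation from $O(\log T)$ to $\Theta(\sqrt{T\log T})$.

## I. Introduction

In online convex optimization [2], a player makes a sequence of decisions, each before its loss is known. In many allocation and control tasks, the constraints are also revealed only afterwards. The player is then measured by its constraint violation and by its regret against the best fixed decision that is feasible in every round. Competing with decisions that are feasible only on average is impossible in general [3].

Most algorithms for this problem are Lagrangian. Under Slater's condition, Neely and Yu [4] obtained $O(\sqrt T)$ regret and signed violation. Liu, Xiao and Zhang [1] obtained the same rates for their model-based augmented Lagrangian methods (MALM) and extended the methods to delayed feedback. When violations cannot cancel, $O(\sqrt T)$ violation is still possible under Slater's condition [6]. Without that condition, the $O(T^{3/4})$ bound of [5] was improved to $O(\sqrt T\log T)$ by Sinha and Vaze [7]; see also [8].

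A more recent approach uses no multipliers and projects onto the intersection of all past constraints [9]. With $O(\sqrt T)$ regret, its violation is $O(T^{1/3})$ in the plane [10] and $O(\sqrt T)$ in every fixed dimension [11]. The lower bounds in fixed dimension in [9], [12] each concern one particular algorithm.

This paper asks what the multipliers deliver and what they cost. The hindsight problem has one constraint per round, so its dual has one variable per round, and MALM outputs exactly such a sequence. We therefore measure the duality gap between the player's loss and the dual value of its own multipliers. We allow $L$ rounds for each multiplier to be settled. This models resource prices with a settlement deadline, or a solver that must aggregate and discard old constraints. The closest notions are accuracy certificates in offline optimization [13], whose weights are chosen after the run, and the dual solutions of online competitive analysis [14]. To our knowledge, the trade-off between settlement time and violation has not been studied.

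Our contributions are the following.

- We show that MALM has duality gap $O(\sqrt T)$ with $L=1$, for every penalty parameter.
- We propose a deterministic augmented Lagrangian method with gap $O(\sqrt T)$ and violation $O(\sqrt{\min\{1,d/L\}\,T\log T})$ for $L\le T/\log T$. It does not need Slater's condition. Because the gap dominates the regret, it also improves the guarantees of [7], [8] and, for large $L$, those of [10], [11].
- We prove a matching lower bound for all algorithms in every dimension $d\ge3$. The two bounds agree up to absolute constants jointly in $T$, $d$, $L$, the permitted gap and the Slater margin. In particular, methods with immediate multipliers are no better off in dimension three than in arbitrarily high dimension.

Section II states the problem and treats MALM. Section III develops and analyzes the new method. Section IV proves the lower bounds and covers feedback delays. Section V concludes.

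## II. Constrained OCO with Immediate Multipliers

### A. Problem Statement

In round $t\in[T]:=\{0,\dots,T-1\}$, the player submits $x_t\in\mathcal C$ and then receives a loss $f_t$ and a constraint $g_t$. We use the assumptions of [1], scaled so that the diameter and the Lipschitz constants are one. We also allow a zero Slater margin.

**Assumption 1.** The set $\mathcal C\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2.** The functions $f_t,g_t:\mathbb R^d\to\mathbb R$ are convex, and their subgradients on $\mathcal C$ have norm at most $1$.

**Assumption 3.** For a given $\varepsilon\in[0,1]$, some $\widehat x\in\mathcal C$ satisfies $g_t(\widehat x)\le-\varepsilon$ for all $t$.

The player also outputs multipliers $\lambda_t\ge0$. An algorithm has *lag* $L\in\{1,\dots,T\}$ if $\lambda_t$ depends only on the functions of rounds up to $t+L-1$. Thus $L=1$ means that $\lambda_t$ is fixed as soon as $f_t$ and $g_t$ have been seen. The performance measures are
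$$\mathrm{Gap}(T):=\sum_{t\in[T]}f_t(x_t)-\min_{x\in\mathcal C}\sum_{t\in[T]}\big[f_t(x)+\lambda_tg_t(x)\big],\qquad \mathrm{Vio}(T):=\sum_{t\in[T]}[g_t(x_t)]_+ .$$

By weak duality, $\mathrm{Gap}(T)$ bounds the regret against every $x^*\in\mathcal C$ that satisfies all the constraints. By the minimax theorem, its infimum over the multipliers equals the regret against the best such point. Hence $L=T$ is the usual problem. Also, $\mathrm{Vio}(T)$ dominates the signed violation $\sum_tg_t(x_t)$ used in [1].

Let $u_t\in\partial f_t(x_t)$ and $v_t\in\partial g_t(x_t)$, and write $G_t(x):=g_t(x_t)+\langle v_t,x-x_t\rangle$ for the linearized model of $g_t$. For a set $I$ of rounds, put
$$\Gamma(I):=\max_{x\in\mathcal C}\sum_{t\in I}\big[\langle u_t,x_t-x\rangle-\lambda_tG_t(x)\big].$$
Convexity gives $\mathrm{Gap}(T)\le\Gamma([T])$, and $\Gamma$ is subadditive over disjoint sets of rounds. Taking $x=\widehat x$ gives
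$$\Gamma(I)\ge-|I|+\varepsilon\sum_{t\in I}\lambda_t. \tag{1}$$
The assumptions also imply $g_t\le1$ on $\mathcal C$.

**Remark 1.** All our upper bounds on the gap are proved for $\Gamma$, so they cover $p$ constraints per round with no dependence on $p$. Take $g_t=\max_ig_t^{(i)}$, linearize a component that attains the maximum at $x_t$, and assign $\lambda_t$ to that component.

### B. Duality Gap of MALM

With the linearized model and $\lambda_{-1}=0$, MALM [1] is the iteration
$$x_{t+1}=\arg\min_{x\in\mathcal C}\Big\{\langle u_t,x\rangle+\frac{[\lambda_{t-1}+\sigma G_t(x)]_+^2}{2\sigma}+\frac\alpha2\|x-x_t\|^2\Big\},\qquad \lambda_t=[\lambda_{t-1}+\sigma G_t(x_{t+1})]_+ .$$
We have shifted the index of the multiplier so that $\lambda_t$ belongs to $g_t$. The lag is $1$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and run MALM on an interval $I$ of at most $T$ rounds. For all $\alpha,\sigma>0$,*
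$$\Gamma(I)\le\frac T{2\alpha}+\frac\alpha2 .$$
*If $\varepsilon>0$ and $\sigma=\alpha\in[\sqrt T,T]$, then $\sum_{t\in I}[g_t(x_t)]_+\le 5T/(\varepsilon\alpha)$.*

*Proof.* The optimality condition shows that $x_{t+1}$ is the projection of $x_t-(u_t+\lambda_tv_t)/\alpha$ onto $\mathcal C$. It therefore minimizes the $\alpha$-strongly convex function $\langle u_t,\cdot\rangle+\lambda_tG_t+\frac\alpha2\|\cdot-x_t\|^2$ over $\mathcal C$. Since $\langle u_t,\delta\rangle+\frac\alpha2\|\delta\|^2\ge-\frac1{2\alpha}$ for every $\delta$, each $x\in\mathcal C$ satisfies
$$\langle u_t,x_t-x\rangle-\lambda_tG_t(x)\le\frac1{2\alpha}-\lambda_tG_t(x_{t+1})+\frac\alpha2\big(\|x-x_t\|^2-\|x-x_{t+1}\|^2\big).$$
Moreover,
$$\lambda_tG_t(x_{t+1})=\frac{\lambda_t(\lambda_t-\lambda_{t-1})}{\sigma}\ge\frac{\lambda_t^2-\lambda_{t-1}^2}{2\sigma}.$$
Summing over $t$ proves the first claim.

For the second claim, $\Gamma(I)\le\alpha\le T$, so (1) gives $\sum_t\lambda_t\le2T/\varepsilon$. Also $G_t(x_{t+1})\le\lambda_t/\sigma$, and hence
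$$g_t(x_t)\le G_t(x_{t+1})+\|x_{t+1}-x_t\|\le\frac{1+2\lambda_t}{\alpha}.$$
The right side is nonnegative, and summing it completes the proof. ∎

**Remark 2.** For the regret, a trade-off of this order is known [6]. Theorem 1 shows that it holds for the gap. More generally, an analysis bounds the gap whenever it uses the feasibility of $x^*$ only to discard $\sum_t\lambda_tg_t(x^*)$. The lower bounds of Section IV therefore limit this whole method of proof.

## III. An Augmented Lagrangian Method with Deferred Multipliers

### A. Algorithm Development

Let $R>0$ be the permitted gap, and define
$$q:=\min\{d,L\},\qquad n:=\frac{qT}{L},\qquad \xi:=\frac{T}{R\max\{1,\varepsilon\sqrt n\}},\qquad \Lambda:=\log_2(1+\xi^2). \tag{2}$$

The method runs in epochs, and each epoch is divided into windows of $L$ rounds. It maintains the function
$$\Psi(x):=P(x)+\sum_{s\in S}\frac{[\ell_s(x)]_+^2}{2\sigma_s},\qquad \ell_s(x):=\mu+\sigma_s\big(G_s(x)-G_s(y_s)\big). \tag{3}$$
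Here $P$ collects a quadratic regularizer, the linearized losses, and the constraints whose multipliers are already fixed. The set $S$ contains the rounds whose multipliers are still *open*.

Up to a constant, each open term is the augmented Lagrangian term of MALM for a shifted model. It uses a trial multiplier $\mu$, common to the window, and its own penalty $\sigma_s$. The penalty is set by a secant rule: we apply the trial multiplier, measure the resulting decrease $r_s$ of the model constraint, and take $\sigma_s=\mu/r_s$.

To *commit* $\lambda_s$ means to output it, add $\lambda_sG_s$ to $P$, and remove $s$ from $S$ if it is there. To *prune at $x$* means to commit $\lambda_s=0$ for all $s\in S$ with $\ell_s(x)\le0$. All minimizations below are over $\mathcal C$.

---

**Algorithm 1: One epoch, with parameters $\alpha>0$ and $b\ge1$**

*Initialization.* Choose $\bar x\in\mathcal C$. Set $P=\frac\alpha2\|\cdot-\bar x\|^2$, $S=\emptyset$ and $Z=0$.

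In window $j=0,1,\dots$, use $\eta_j=\dfrac{\sqrt{b/q}}{b+j}$ and $\mu=\alpha\eta_j$. In each round $t$ of that window:

1. Submit $x_t=\arg\min\Psi$. Receive $f_t$ and $g_t$, and add $\eta_j[g_t(x_t)]_+$ to $Z$.
2. If $g_t(x_t)\le0$, set $y_t=x_t$ and commit $\lambda_t=0$. Otherwise compute
$$y_t=\arg\min\{\Psi+\mu G_t\},\qquad r_t=\langle v_t,x_t-y_t\rangle,$$
and proceed as follows.
   - If $r_t\le g_t(x_t)/2$, commit $\lambda_t=\mu$.
   - If $r_t>g_t(x_t)/2$, add $t$ to $S$ with $\sigma_t=\mu/r_t$.
3. Prune at $y_t$.
4. Add $\langle u_t,\cdot-x_t\rangle$ to $P$. Compute $x^+=\arg\min\Psi$ and prune at $x^+$.
5. If the window is complete, or $Z\ge80$, or $t=T-1$, commit $\lambda_s=\ell_s(x^+)$ for all $s\in S$. In the last two cases, end the epoch.

---

**Algorithm 2: Augmented Lagrangian method with deferred multipliers**

If $\xi<1$, set $K=0$. Otherwise set $K=\lfloor\log_2\xi\rfloor+2$ and $b=\max\{1,T/(LK)\}$. Let $\alpha_i=2^iR/10$. Run the following stages until the horizon is reached.

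1. In stage $i=0,\dots,K-1$, run Algorithm 1 with parameters $\alpha_i$ and $b$.
2. In stage $K$, run MALM with $\alpha=\sigma=\alpha_K$ on all remaining rounds.

---

Every multiplier is committed within its own window, so the lag is $L$. The method stores $O(Ld)$ numbers. Each round uses one subgradient of each function and at most two minimizations of a strongly convex, piecewise quadratic function.

**Remark 3.** The accumulation in $P$ is dual averaging [15], and replacing open constraints by a weighted sum is the aggregation step of bundle methods [16]. Curvature is added along observed subgradients, as in the online Newton step [17]. Using negative regret to pay for growing weights is an idea from [7]. The main new ingredient is the secant rule combined with pruning. It makes the cost of closing a window proportional to $q$, with no logarithmic factor.

### B. Properties of the Open Terms

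The function $\Psi$ is always differentiable and $\alpha$-strongly convex, and the open term of round $s$ has gradient $[\ell_s(x)]_+v_s$. Any modification of $\Psi$ that preserves the gradient at the minimizer preserves the minimizer. Since $\ell_t(y_t)=\mu$, the same reasoning shows that $y_t$ minimizes $\Psi$ after Step 2 in every case.

We first bound the cost of committing one multiplier.

**Lemma 1.** *Let $x$ minimize $\Psi$, and let $s\in S$. Committing $\lambda_s=[\ell_s(x)]_+$ leaves the minimizer unchanged. The minimum is unchanged if $\lambda_s=0$, and otherwise decreases by at most $2\mu^2/\sigma_s$.*

*Proof.* The old and new terms both have gradient $\lambda_sv_s$ at $x$. If $\lambda_s=0$, both also vanish there.

Suppose $\lambda_s>0$. Since $G_s(y_s)=g_s(x_s)-r_s\ge-\mu/\sigma_s$, we have
$$G_s(x)=G_s(y_s)+\frac{\lambda_s-\mu}{\sigma_s}\ge\frac{\lambda_s-2\mu}{\sigma_s}.$$
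The minimum therefore changes by
$$\lambda_sG_s(x)-\frac{\lambda_s^2}{2\sigma_s}\ge\frac{\lambda_s^2/2-2\mu\lambda_s}{\sigma_s}\ge-\frac{2\mu^2}{\sigma_s}.$$
∎

In particular, pruning costs nothing, and $x_{t+1}=x^+$ within an epoch. The next lemma is the only place where the dimension enters the analysis of the method.

**Lemma 2.** *Whenever Step 5 closes a window, the open set satisfies $\sum_{s\in S}1/\sigma_s\le2q/\alpha$.*

*Proof.* Write $S=\{s_1<\dots<s_k\}$, so that $k\le L$. Define
$$M_0=\alpha I,\qquad M_i=M_{i-1}+\sigma_{s_i}v_{s_i}v_{s_i}^{\top}.$$
Fix $i$, and abbreviate $s=s_i$, $M=M_{i-1}$, $\delta=x_s-y_s$ and $\omega=v_s^{\top}M^{-1}v_s$. Let $\Psi$ denote the function (3) at the start of round $s$.

Adding the optimality conditions for $x_s$ and $y_s$ gives
$$\langle\nabla\Psi(x_s)-\nabla\Psi(y_s),\delta\rangle\le\mu\langle v_s,\delta\rangle=\mu r_s. \tag{4}$$
Each $s'\in\{s_1,\dots,s_{i-1}\}$ survived pruning at both $x_s$ and $y_s$. Thus $\ell_{s'}$ is positive at both points, and its term contributes exactly $\sigma_{s'}\langle v_{s'},\delta\rangle^2$ to the left side of (4). The function $P$ contributes $\alpha\|\delta\|^2$. All other terms contribute nonnegative amounts, by convexity. Hence $\delta^{\top}M\delta\le\mu r_s$.

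By the Cauchy–Schwarz inequality, $r_s^2\le\omega\,\delta^{\top}M\delta\le\omega\mu r_s$. Since $r_s>0$,
$$\frac1{\sigma_s}=\frac{r_s}{\mu}\le\omega\le\frac1\alpha. \tag{5}$$
This already bounds the sum by $L/\alpha$.

Next, $\|v_s\|\le1$ implies $\|M^{-1}v_s\|\ge\omega$. The Sherman–Morrison formula and (5) yield
$$\operatorname{tr}M_{i-1}^{-1}-\operatorname{tr}M_i^{-1}=\frac{\sigma_s\|M^{-1}v_s\|^2}{1+\sigma_s\omega}\ge\omega\cdot\frac{\sigma_s\omega}{1+\sigma_s\omega}\ge\frac\omega2\ge\frac1{2\sigma_s}.$$
Summing over $i$ bounds the sum by $2\operatorname{tr}M_0^{-1}=2d/\alpha$. ∎

### C. Performance Analysis

We now show that violation within an epoch drives its gap down.

**Lemma 3.** *Suppose Assumptions 1–3 hold and $\alpha\ge\sqrt T$. Consider an epoch with rounds $I$, final counter $Z$ and $J$ windows, the last of which may be incomplete. Then*
$$\Gamma(I)\le\alpha\Big(10-\frac Z4\Big),\qquad \sum_{t\in I}[g_t(x_t)]_+\le81\sqrt{\frac qb}\,(b+J-1).$$

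*Proof.* We follow $\Phi:=\min\Psi$, which starts at $0$.

Suppose $g_t(x_t)>0$. The term added in Step 2 has value $\mu(g_t(x_t)-r_t)$ at $y_t$ if it is committed, and value $\mu r_t/2$ if it is opened. In either case this value is at least $\mu g_t(x_t)/4$. The old minimizer is $x_t$ and the new one is $y_t$. By strong convexity, Step 2 therefore increases $\Phi$ by at least
$$\frac\alpha2\|y_t-x_t\|^2+\frac\mu4[g_t(x_t)]_+ .$$
This also holds when $g_t(x_t)\le0$.

By Lemma 1, pruning does not change $\Phi$. Step 4 changes it by at least
$$\min_{x}\Big\{\frac\alpha2\|x-y_t\|^2+\langle u_t,x-x_t\rangle\Big\}\ge-\frac1{2\alpha}-\|y_t-x_t\|.$$
Together, Steps 2–4 change $\Phi$ by at least $\frac\mu4[g_t(x_t)]_+-\frac1\alpha$.

By Lemmas 1 and 2, closing window $j$ decreases $\Phi$ by at most $4q\alpha\eta_j^2$. These decreases total at most
$$4\alpha b\sum_{j\ge0}(b+j)^{-2}\le4\alpha b\,(b^{-2}+b^{-1})\le8\alpha.$$

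At the end of the epoch $S$ is empty, so
$$\Psi(x)=\frac\alpha2\|x-\bar x\|^2-\sum_{t\in I}\big[\langle u_t,x_t-x\rangle-\lambda_tG_t(x)\big].$$
Evaluating at a point that attains $\Gamma(I)$ gives
$$\frac{\alpha Z}4-\frac T\alpha-8\alpha\le\Phi\le\frac\alpha2-\Gamma(I).$$
Since $T/\alpha\le\alpha$, the first claim follows.

Each increment of $Z$ is at most $1$, so $Z\le81$. Every weight used in the epoch is at least $\eta_{J-1}$, which gives the second claim. ∎

We can now bound the duality gap.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $10\sqrt T\le R\le T$. Then Algorithm 2 satisfies $\mathrm{Gap}(T)\le R$.*

*Proof.* Let $i$ be the last stage that is entered. Every earlier stage $i'$ ended with $Z\ge80$, so by Lemma 3 its value of $\Gamma$ is at most $-10\alpha_{i'}=-2^{i'}R$. By Lemma 3 or Theorem 1, the value for stage $i$ is at most $10\alpha_i=2^iR$. Subadditivity gives
$$\Gamma([T])\le2^iR-(2^i-1)R=R.$$
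∎

The following theorem bounds the constraint violation.

**Theorem 3.** *Under the conditions of Theorem 2, Algorithm 2 satisfies*
$$\mathrm{Vio}(T)\le162\max\{\sqrt{nK},\,K\sqrt q\}+50\sqrt n\,\min\{1,\xi\}=O\big(\sqrt{n\Lambda}+\sqrt q\,\Lambda\big).$$
*If $L\Lambda\le T$, this is $O(\sqrt{n\Lambda})$. The implied constants are absolute.*

*Proof.* If $K\ge1$, there are at most $K$ epochs. All windows of an epoch except its last contain $L$ rounds, so the numbers $J-1$ sum to at most $T/L$. By Lemma 3, the epochs contribute at most
$$81\sqrt{q/b}\,(Kb+T/L)\le162K\sqrt{qb}=162\max\{\sqrt{nK},K\sqrt q\}.$$

Suppose stage $K$ is entered. We claim that $\xi<T/R$ and $\alpha_K\le T$. For $K=0$, this follows from $\xi<1$ and $R\le T$. For $K\ge1$, stage $K-1$ ended with $Z\ge80$, so (1) and Lemma 3 give $2^{K-1}R\le T$. Since $\xi<2^{K-1}$, the claim follows.

By (2), the inequality $\xi<T/R$ forces $\varepsilon\sqrt n>1$, and so $T/(\varepsilon R)=\sqrt n\,\xi$. Theorem 1 then bounds the violation of stage $K$ by
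$$\frac{5T}{\varepsilon\alpha_K}=\frac{50\sqrt n\,\xi}{2^K}\le50\sqrt n\,\min\{1,\xi\}.$$

Finally, $K\le3\Lambda$ and $\min\{1,\xi\}\le\sqrt\Lambda$. If $L\Lambda\le T$, then $q\Lambda^2\le n\Lambda$. ∎

**Remark 4.** Take $R=10\sqrt T$ and $\varepsilon=0$, which requires no knowledge of a Slater margin. The regret is then at most $10\sqrt T$ in every dimension. With $L=1$ the violation is $O(\sqrt{T\log T})$, compared with $O(\sqrt T\log T)$ in [7], [8]. With $L=T$ it is $O(\sqrt d\log T)$, compared with the polynomial bounds in [10], [11]. When there are no losses, a comparable dependence on $d$ follows from nested convex body chasing [20].

## IV. Lower Bounds and the Optimal Trade-off

Call an algorithm *$R$-certified* on $\mathcal C$ if it guarantees $\mathrm{Gap}(T)\le R$ on all instances that satisfy Assumptions 2 and 3. It may know $\mathcal C$ and all the parameters, and its memory and computation are unrestricted. We treat deterministic algorithms first and return to randomization in Remark 5.

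### A. A Hard Instance

The adversary makes each new constraint normal orthogonal to the weighted sum of the earlier ones. Orthogonal play is a classical device for regret lower bounds [18]. Here the weights are the player's own multipliers, and some of them are still undecided.

**Lemma 4.** *Let $d\ge3$, $\varepsilon\le1/5$ and $R>0$. Let $m,k,N$ be positive integers, and put $H=km$ and $h=1/\max\{1,5\varepsilon\sqrt{2k}\}$. Suppose that*

1. *$(d-2)m\ge L$ and $NH\le T$;*
2. *$N=1$ or $H\ge L$;*
3. *$5\cdot16^NR\le Hh$.*

*Then there is a set satisfying Assumption 1 on which every $R$-certified algorithm with lag $L$ has $\mathrm{Vio}(T)\ge N\sqrt k/30$ for some instance with affine functions.*

*Proof.* Put $\rho=1/\sqrt{2k}$, $\gamma=\rho/h=\max\{\rho,5\varepsilon\}\le1$ and $R'=5R$. We work on
$$\mathcal C=\{(w,z)\in\mathbb R\times\mathbb R^{d-1}:\ -1\le w\le h,\ \|z\|\le1\},$$
with $\sqrt2$-Lipschitz functions and Slater margin $\gamma$. Replacing $\mathcal C$ by $\mathcal C/3$ and each function $\varphi$ by $\varphi(3\,\cdot)/5$ restores Assumptions 1–3. This divides the gap and the violation by $5$. We may therefore assume that the gap is at most $R'$ in the present units.

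*Construction.* Divide the first $NH$ rounds into phases $j=1,\dots,N$ of length $H$. In phase $j$, let
$$f_t(w,z)=-\beta_tw,\qquad \beta_t=\frac{16^jR'}{Hh}\le1 .$$
Write $x_t=(w_t,z_t)$. Call round $t$ *high* if $w_t\ge h/2$. Call it *active* if it is high and none of the preceding $m-1$ rounds is active.

In inactive rounds, let $g_t\equiv-1$. In an active round, let
$$g_t(w,z)=\gamma w+\langle a_t,z\rangle,$$
where $a_t$ is a unit vector with $\langle a_t,z_t\rangle\ge0$. We choose it orthogonal to

- the sum of $\lambda_sa_s$ over the active rounds $s\le t-L$, whose multipliers are already determined;
- each $a_s$ with $s$ active and $t-L<s<t$.

Active rounds are at least $m$ apart and $L\le(d-2)m$, so the second item involves at most $d-3$ vectors. Hence such a vector exists in $\mathbb R^{d-1}$. The point $(-1,0)$ has margin $\gamma$ in every round.

*The gap of a truncated instance.* Let $\mathcal I_j$ be the instance that follows this construction through phase $j$ and has $f_t\equiv0$ and $g_t\equiv-1$ afterwards. Let $\lambda^{(j)}$ be the vector of multipliers that the algorithm assigns to its active rounds.

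Whatever values the undecided multipliers eventually take, each $a_t$ is orthogonal to $\sum_{s<t}\lambda_s^{(j)}a_s$. Therefore
$$\Big\|\sum_s\lambda^{(j)}_sa_s\Big\|=\|\lambda^{(j)}\|_2 .$$
The multipliers of inactive rounds can only increase the gap. Optimizing over $z$, we obtain for every $w\in[-1,h]$
$$R'\ge\sum_{t<jH}\beta_t(w-w_t)-\gamma w\|\lambda^{(j)}\|_1+\|\lambda^{(j)}\|_2 . \tag{6}$$
Taking $w=0$ and using $w_t\le h$ gives
$$\|\lambda^{(j)}\|_2\le R'\sum_{i=0}^j16^i\le\frac{16}{15}\,16^jR'. \tag{7}$$

*Most rounds are high.* Fix $j$. For $1\le i<j$, consider the active rounds $s$ with $(i-1)H-L<s\le iH-L$. There are at most $k$ of them. Their multipliers depend only on the first $i$ phases, so they are the same in $\mathcal I_i$ and $\mathcal I_j$.

The remaining active rounds of $\mathcal I_j$ satisfy $(j-1)H-L<s<jH$. By condition 2, there are at most $2k$ of them. Applying the Cauchy–Schwarz inequality to each group gives
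$$\rho\|\lambda^{(j)}\|_1\le\sum_{i=1}^{j-1}\|\lambda^{(i)}\|_2+\|\lambda^{(j)}\|_2 .$$
Now take $w=h$ in (6). Using $\gamma h=\rho$, $w_t\le h$ and (7), we get
$$\frac{16^jR'}{Hh}\sum_{t\in\text{phase }j}(h-w_t)\le R'+\frac{16}{15}\sum_{i=1}^{j-1}16^iR'\le\frac{16^jR'}{8}.$$
A round that is not high contributes more than $h/2$ to the sum. Hence at least half of the rounds of each phase are high.

*Violation.* Every high round is active or lies within $m-1$ rounds after an active one. Thus $\mathcal I_N$ has at least $NH/(2m)=Nk/2$ active rounds. In each of them, $g_t(x_t)\ge\gamma h/2=\rho/2$. After rescaling, the violation is at least $Nk\rho/20\ge N\sqrt k/30$. ∎

### B. The Optimal Trade-off

Fix $d$ and $\varepsilon$. Let $V(T,L,R)$ be the least worst-case violation of an $R$-certified algorithm with lag $L$, for the worst set satisfying Assumption 1.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $d\ge3$, $0\le\varepsilon\le1/5$ and $0<R\le T/250$,*
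$$V(T,L,R)\ge c\sqrt{n\min\{\Lambda,T/L\}} .$$
*Consequently, if also $R\ge10\sqrt T$ and $L\Lambda\le T$, then*
$$V(T,L,R)=\Theta\left(\sqrt{n\,\log\Big(1+\frac{T^2}{R^2\max\{1,\varepsilon^2n\}}\Big)}\right),\qquad n=T\min\Big\{1,\frac dL\Big\},$$
*with absolute constants, and Algorithm 2 attains this order.*

*Proof.* Let $m_0=\lceil L/(d-2)\rceil\le L$. Either $m_0=1$ or $m_0\le2L/(d-2)\le6L/d$. Hence $n/6\le T/m_0\le n$.

*Case $\xi\ge2^{11}$.* Take
$$N=\min\Big\{\Big\lfloor\frac{\log_2\xi}{11}\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac T{2L}\Big\rfloor\Big\}\Big\},\qquad m=m_0,\qquad k=\Big\lfloor\frac T{Nm}\Big\rfloor\ge1.$$
Then $T/(2N)\le H\le T/N$, so conditions 1 and 2 of Lemma 4 hold. Since $k\le n$, we have $1/h\le8\max\{1,\varepsilon\sqrt n\}$. Thus
$$Hh\ge\frac{R\xi}{16N}\ge\frac{2^{11N}R}{16N}\ge5\cdot16^NR,$$
which is condition 3. As $k\ge n/(12N)$, Lemma 4 gives a violation of at least a constant times $\sqrt{nN}$. Moreover, $N$ is at least a constant times $\min\{\Lambda,T/L\}$.

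*Case $\xi<2^{11}$.* Take
$$N=1,\qquad k=\max\{1,\lfloor2^{-25}n\xi^2\rfloor\},\qquad m=\lfloor T/k\rfloor.$$
Then $k\le\max\{1,n/8\}\le T/m_0$, so $m\ge m_0$ and $T/2\le H\le T$. Since $\varepsilon\le1/5$ and $\varepsilon\sqrt n\,\xi\le T/R$,
$$\frac1h\le\max\Big\{\sqrt2,\ \frac{5}{2^{12}}\cdot\frac TR\Big\}\le\frac T{160R}.$$
Therefore $Hh\ge80R$, and Lemma 4 applies. It gives a violation of at least a constant times $\sqrt n\,\xi$, and $\xi^2\ge\Lambda\ln2$.

The last assertion of the theorem now follows from Theorems 2 and 3. ∎

For $R=10\sqrt T$, large $T$ and $d\ge3$, the optimal violation is as follows. In the last column, the constants may depend on $\varepsilon$.

| Lag | No Slater margin | Fixed margin $\varepsilon\in(0,1/5]$ |
|---|---|---|
| $L\le\min\{d,\,T/\log T\}$ | $\Theta\big(\sqrt{T\log T}\big)$ | $\Theta\big(\sqrt T\big)$ |
| $d<L\le T/\log T$ | $\Theta\big(\sqrt{(dT/L)\log T}\big)$ | $\Theta\big(\sqrt{(dT/L)\log(2L/d)}\big)$ |

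Deferring the multipliers thus begins to help only when the lag exceeds the dimension. Under Slater's condition, MALM with the large penalty $\sigma=\alpha=\sqrt T$ has the optimal order in $T$ among methods with immediate multipliers. The analysis in [1] uses $\sigma=1/\sqrt T$.

**Remark 5.** Theorem 4 extends to randomized algorithms, with the gap and the violation measured in expectation on fixed instances. Replace each $x_t$ and $\lambda_t$ by its expectation. The multipliers are integrable because the instances above have a positive margin and the expected gap is finite. The resulting algorithm is deterministic and has the same lag. By convexity, its gap and violation are at most the expected ones.

**Remark 6.** When $\varepsilon=0$, we may use $g_t\equiv0$ in the inactive rounds. Then $g_t(x_t)\ge0$ throughout, so the lower bound also holds for the signed violation. We make no such claim for $\varepsilon>0$.

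### C. Feedback Delays

Suppose, as in [1], that $x_t$ may depend only on the functions of rounds up to $t-\tau-1$. The definition of the lag is unchanged, so the $L$ rounds are now counted from the arrival of $g_t$. Let $V_\tau$ be the corresponding optimal violation. A lag exceeding the horizon is read as equal to the horizon.

**Theorem 5.** *Let $\theta=\tau+1$ divide $T$, and put $L'=\lceil L/\theta\rceil$. Then*
$$\theta\,V(T/\theta,\,L'+1,\,R/\theta)\le V_\tau(T,L,R)\le\theta\,V(T/\theta,\,L',\,R/\theta).$$

*Proof.* We use the reductions of Weinberger and Ordentlich [19].

For the upper bound, run a separate undelayed algorithm on each residue class modulo $\theta$. The gap is subadditive and the violation is additive. The lag requirement holds because $(L'-1)\theta\le L-1$.

For the lower bound, take an undelayed instance of length $T/\theta$ and repeat each pair of functions $\theta$ times. Run a delayed algorithm on the result, and average its decisions and its multipliers over each block. The averaged decision depends only on earlier blocks. The averaged multiplier depends on at most $\lceil(L-1)/\theta\rceil\le L'$ later blocks. By convexity, the gap and the violation of the averages are at most $1/\theta$ times the original ones. ∎

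For example, let $d\ge3$, $R=10\sqrt{\theta T}$ and $T/\theta$ be large. If $\varepsilon=0$ and $L\le T/\log(T/\theta)$, the optimal violation is
$$\Theta\Big(\sqrt{\min\{1,d\theta/L\}\,\theta T\log(T/\theta)}\Big).$$
With a fixed margin $\varepsilon\in(0,1/5]$ and $L=1$, it is $\Theta(\sqrt{(\tau+1)T})$. The bound proved in [1], for the weaker signed violation, is $O((\tau+1)^{3/2}\sqrt T)$.

## V. Conclusion

We have treated the multipliers of online augmented Lagrangian methods as a dual solution of the hindsight problem, and we have determined the violation that is needed to produce such a solution with a given lag. In every dimension $d\ge3$, the optimum is attained up to constants by keeping the augmented Lagrangian terms open for one window and choosing their penalties by a secant rule.

Some cases remain open. When $L\Lambda>T$, our upper and lower bounds differ by a factor of at most $O(\log T)$. The Appendix settles the plane for $L=1$ and $\varepsilon=0$, but we do not determine the other cases with $d\le2$. The constants have not been optimized, and the method has not been tested numerically.

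## Appendix: A Lower Bound in the Plane

The following result shows that the $O(T^{1/3})$ violation of [10] cannot be matched with immediate multipliers. It agrees with the upper bound of Theorem 3.

**Proposition 1.** *If $d=2$, $\varepsilon=0$ and $1\le R\le T/250$, then $V(T,1,R)\ge c\sqrt{T\log(T/R)}$ for an absolute constant $c>0$.*

*Proof.* We work on the unit disc, where rescaling turns the permitted gap into $R'=2R$. Put
$$N=\lfloor\tfrac17\log_2(T/R)\rfloor\ge1,\qquad k=\lfloor T/N\rfloor,\qquad\rho=\frac1{2\sqrt k}.$$
Use $N$ phases of $k$ rounds, with $\beta_t=16^jR'/k$ in phase $j$. Then $\beta_t\le1$, because $4N\cdot16^N\le2^{7N}\le T/R$. Any remaining rounds have $f_t=g_t=0$.

Let $\zeta_t=\sum_{s<t}(\nabla f_s+\lambda_s\nabla g_s)$. Choose an orthonormal pair $e,e'$ with $\zeta_t=\|\zeta_t\|e$ and $\langle e',x_t\rangle\ge0$, and set
$$f_t(x)=\beta_t\langle e,x\rangle,\qquad g_t(x)=\big\langle-\rho e+\sqrt{1-\rho^2}\,e',\,x\big\rangle .$$
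The origin is always feasible. With $w_t=-\langle e,x_t\rangle\le1$, we have $g_t(x_t)\ge\rho w_t$.

The component of $e$ orthogonal to $\nabla g_t$ has length $\sqrt{1-\rho^2}$. Hence, for any $\lambda_t$,
$$\|\zeta_{t+1}\|\ge\sqrt{1-\rho^2}\,\big(\|\zeta_t\|+\beta_t\big).$$
Since $(1-\rho^2)^k\ge3/4$, it follows that $\|\zeta_{jk}\|\ge\frac{\sqrt3}2\,16^jR'$.

If all functions after phase $j$ are replaced by zero, the gap equals $\|\zeta_{jk}\|-\sum_{t<jk}\beta_tw_t$, and this must be at most $R'$. The average of $w_t$ over phase $j$ is therefore at least $\frac{\sqrt3}2-\frac1{15}>\frac34$. Summing over the phases gives a violation of at least $\frac38N\sqrt k$ before rescaling. ∎

## References

[1] H. Liu, X. Xiao, and L. Zhang, "Augmented Lagrangian methods for time-varying constrained online convex optimization," arXiv:2205.09571, 2022.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

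[3] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.

[4] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783, 2017.

[5] H. Guo, X. Liu, H. Wei, and L. Ying, "Online convex optimization with hard constraints: Towards the best of two worlds and beyond," in *Proc. NeurIPS*, 2022.

[6] X. Yi et al., "Distributed online convex optimization with adversarial constraints: Reduced cumulative constraint violation bounds under Slater's condition," preprint, 2023.

[7] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

[8] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[9] R. Vaze and A. Sinha, "$O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization," preprint, 2025.

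[10] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[11] D. Sarkar and A. Sinha, "Improved guarantees for constrained online convex optimization via self-contraction," preprint, 2026.

[12] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO)," arXiv:2607.10808, 2026.

[13] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, vol. 35, 2010.

[14] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Found. Trends Theor. Comput. Sci.*, vol. 3, 2009.

[15] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

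[16] K. C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Math. Program.*, vol. 27, 1983.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[18] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[19] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.
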